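\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{assump}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\btheta{\boldsymbol{\theta}}
\def\bSigma{\boldsymbol{\Sigma}}
\def\bx{{\bf x}}
\def\mR{\mathbb{R}}
\def\cE{{\cal E}}
\def\Var{\operatorname{Var}}
\def\Cov{\operatorname{Cov}}
\def\dist{\operatorname{dist}}

\begin{document}

\title{When distance weighted discrimination beats\\ the support vector machine}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distance weighted discrimination (DWD) was proposed on the grounds that data piling harms the support vector machine (SVM) in high dimension. The limiting test errors of both methods are known when $n,p\to\infty$ with $n/p\to\alpha$, but they have been compared only numerically. We prove that, for isotropic Gaussian covariates, DWD has strictly smaller limiting error than the maximum margin classifier for every monotone link function and every $\alpha$ below the separability threshold. Noiseless labels are included, no tuning is involved, and the same holds for generalized DWD with any exponent of at least one. For an isotropic Gaussian mixture, every smooth, strictly decreasing, Lipschitz convex loss beats the maximum margin classifier. For arbitrary covariance we give an expansion of the error at small $\alpha$ that is uniform over losses and tuning parameters. A single explicit number then decides the ranking of SVM, DWD and penalized logistic regression. Without tuning, DWD beats SVM when this number is below $5/6$, as it is in every spiked population model. The order is reversed in wide two layer networks with random first layer weights.
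\end{abstract}

\section{Introduction}

When there are about as many variables as observations, two classes can often be separated by many hyperplanes. All of them fit the training labels, so a classification method is in effect a rule for choosing among them. Margin based methods make the choice by minimizing a convex function of the signed distances from the observations to the hyperplane.

The best known rule is the support vector machine (SVM), which maximizes the smallest distance. Gradient descent on the logistic loss converges in direction to the same classifier \citep{soudry}. \cite{marron} observed that in high dimension a large share of the sample lies exactly on the SVM margin. They argued that this \emph{data piling} is a form of overfitting, and proposed distance weighted discrimination (DWD), which minimizes the sum of the reciprocal distances. Other negative powers give generalized DWD \citep{hall,wangzou}.

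Does DWD really predict better than SVM? The evidence has come mainly from simulations and case studies. \cite{hall} let $p\to\infty$ with $n$ fixed, and in that limit the two methods are told apart by their response to unequal class sizes. \cite{wangchatterji} proved an advantage for polynomially tailed losses under label shift with importance weights. Neither result concerns the cost of piling in a balanced problem. For noiseless labels, the replica calculations of \cite{bouten} had already indicated that a negative power loss can come very close to the Bayes error.

The natural setting for the question is the limit $n,p\to\infty$ with $n/p\to\alpha$. The error of the maximum margin classifier in this limit was found by \cite{montanari} and \cite{deng}. \cite{hy} derived equations for a general convex loss and covariance, and \cite{loureiro} proved them. Huang and Yang solved the equations numerically in two examples, found DWD ahead of SVM in both, and took this as support for the claim of \cite{marron}. Another line of work constructs optimal losses \citep{kinouchi,mailiao,taheri,aubin}. For labels generated through a link function, the optimal loss depends on that link and on $\alpha$, and it does not order two fixed methods. To our knowledge, no fixed classifier has been proved to improve on the maximum margin classifier for all monotone links and all $\alpha$.

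In this paper we prove that DWD is such a classifier when the covariates are isotropic (Proposition \ref{prop1}). The link is any nonconstant nondecreasing function, so logistic, probit, noiseless and randomly flipped labels are all covered. The only restriction on $\alpha$ is that it lie below the separability threshold. In this sense the maximum margin classifier is asymptotically inadmissible. For a Gaussian mixture we prove more: it is beaten by every loss in a broad convex class (Proposition \ref{prop2}).

We then turn to the arbitrary covariance model of \cite{hy}, in the high dimension, low sample size regime of small $\alpha$ for which DWD was designed. Proposition \ref{prop3} gives the exact leading cost of piling. Corollary \ref{coro1} turns it into a ranking of SVM, DWD and penalized logistic regression (PLR), with and without tuning. For spiked covariance the ranking agrees with the one that Huang and Yang observed. In their random features model it can be reversed, so some condition on the covariance is needed in Proposition \ref{prop1}.

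Section \ref{main} states the results and works out the two examples. Section \ref{conclusion} summarizes them and notes what remains open. All proofs are in the appendix.

\section{Main analytical results}\label{main}

\subsection{Overview of the classifiers}

The training data are i.i.d. pairs $(\bx_i,y_i)\in\mR^p\times\{\pm1\}$, $i\le n$. A vector $\btheta$ has margins $y_i\bx_i^T\btheta$ and test error $\cE(\btheta)=P(y\bx^T\btheta\le0)$, where $(\bx,y)$ is a new observation. For separable data we compare
\begin{equation}\label{classifiers}
\hat\btheta_S=\mathop{\rm argmax}_{\|\btheta\|\le1}\ \min_iy_i\bx_i^T\btheta
\qquad\text{and}\qquad
\hat\btheta_V\in\mathop{\rm argmin}_{\|\btheta\|\le1}\ \sum_{i=1}^nV(y_i\bx_i^T\btheta).
\end{equation}
The first is the hard margin SVM. For the second we use two classes of nonnegative losses.
\begin{itemize}
\item $V$ is of \emph{DWD type} if $V=\infty$ on $(-\infty,0]$, and on $(0,\infty)$ it is $C^2$, $V'<0$, and $u^2|V'(u)|$ is nonincreasing. Such a loss is convex. DWD is $V(u)=1/u$, and generalized DWD is $V(u)=u^{-k}$, which belongs to the class for $k\ge1$.
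\item $V$ is \emph{regular} if it is convex, Lipschitz and $C^1$ on $\mR$, with $V'<0$. Examples are the logistic loss at any scale and the soft DWD loss $V_C$ of \cite{marron}. The latter equals $1/u$ for $u\ge C^{-1/2}$ and $2\sqrt C-Cu$ otherwise.
\end{itemize}

\cite{hy} use the penalized form
\begin{equation}\label{ridge}
\mathop{\rm argmin}_{\btheta}\ \sum_{i=1}^nV(y_i\bx_i^T\btheta)+\frac\tau2\|\btheta\|^2,
\end{equation}
with $V(u)=(1-u)_+$ for SVM, $V=V_4/4$ for DWD, and $V(u)=\log(1+e^{-u})$ for PLR. On separable data, as $\tau\downarrow0$, the SVM and DWD directions tend to the two vectors in (\ref{classifiers}) with $V(u)=1/u$.

Throughout, $Z$ is standard normal with density $\varphi$ and distribution function $\Phi$. We write $x_+=\max(x,0)$, $x_-=(-x)_+$, and
\[
\psi(a,q)=\mathop{\rm argmin}_u\{V(u)+(u-a)^2/(2q)\},\qquad q>0.
\]

\subsection{Generalization error with isotropic covariates}\label{iso}

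We begin with the single Gaussian model. The signal strength is absorbed into the link.
\begin{assump}\label{as1}
$\bx\sim N(0,{\bf I}_p)$ and $P(y=1|\bx)=g(\bx^T\btheta_\star)$, where $\|\btheta_\star\|=1$ and $g:\mR\to[0,1]$ is nondecreasing and nonconstant.
\end{assump}
The link need not be continuous, symmetric or log-concave. Let $S=y\bx^T\btheta_\star$ be independent of $Z$, and put
\[
A_r=rS+\sqrt{1-r^2}\,Z,\qquad e(r)=P(A_r\le0),\qquad \frac1{\alpha_c}=\inf_{x\in\mR}E(xS+Z)_-^2.
\]
A unit vector with $\btheta^T\btheta_\star=r$ has test error $e(r)$. The number $\alpha_c$ is the separability threshold \citep{candes,montanari}. It is infinite for noiseless labels. Our main result is the following.

\begin{proposition}\label{prop1}
Let Assumption \ref{as1} hold, let $n/p\to\alpha\in(0,\alpha_c)$, and let $V$ be of DWD type. There is $\varepsilon>0$, depending only on $(g,\alpha,V)$, such that
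\begin{equation}\label{beats}
P\{\cE(\hat\btheta_V)\le\cE(\hat\btheta_S)-\varepsilon\}\longrightarrow1.
\end{equation}
The same holds for the soft DWD loss $V_C$ whenever $C\ge C_0(g,\alpha)$.
\end{proposition}

Here is the idea of the proof. In the limit, a training point whose leave-one-out margin is $a$ is pushed to the margin $a+w(a)$. For SVM, $w(a)=(c-a)_+$, so every point below $c$ is piled at $c$. The ideal push is given by a posterior mean, as is known from the work on optimal losses cited above. We show that the DWD push is closer in mean square to the ideal one than the SVM push is. This is false pointwise, because the DWD push has a polynomial tail. The proof combines a crossing argument with an integrated tail bound, and controls all links at once by comparison with noiseless labels.

The other model considered by \cite{hy} is the Gaussian mixture.
\begin{assump}\label{as2}
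$y$ is uniform on $\{\pm1\}$ and $\bx\,|\,y\sim N(y\rho\btheta_\star,{\bf I}_p)$, where $\rho>0$ and $\|\btheta_\star\|=1$.
\end{assump}
Now $S\sim N(\rho,1)$, and $A_r$, $e(r)$ and $\alpha_c$ are defined as before.

\begin{proposition}\label{prop2}
Under Assumption \ref{as2}, with $n/p\to\alpha\in(0,\alpha_c)$, the conclusion (\ref{beats}) holds for every regular loss and every loss of DWD type.
\end{proposition}

\subsection{Phase transition in the ranking}\label{general}

We now allow a general covariance and use the penalized form (\ref{ridge}).
\begin{assump}\label{as3}
$\bx\sim N(0,\bSigma)$ and $P(y=1|\bx)=g(\bx^T\btheta_\star)$, with $g$ as in Assumption \ref{as1} and $\btheta_\star^T\bSigma\btheta_\star=1$. The eigenvalues $\lambda_j$ of $\bSigma$ stay in a compact subset of $(0,\infty)$. With ${\bf v}_j$ the unit eigenvectors, $p^{-1}\sum_j\delta_{\lambda_j}\to\mu$ and $\sum_j\lambda_j({\bf v}_j^T\btheta_\star)^2\delta_{\lambda_j}\to\omega$ weakly.
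\end{assump}
Define
\[
\mu_j(t)=\int\Big(\frac{\lambda}{1+t\lambda}\Big)^j\mu(d\lambda),\qquad
\omega_j(t)=\int\Big(\frac{\lambda}{1+t\lambda}\Big)^j\omega(d\lambda),
\]
and let $\mu_j=\mu_j(0)$, $\omega_j=\omega_j(0)$. As in the appendix of \cite{hy}, the covariates in (\ref{ridge}) are divided by $\sqrt p$. Set $r=R/\sqrt{q_0}$ and $t=\xi/\tau$ in their six equations, and eliminate $\xi_0$ and $\hat R$. With
\[
w(a)=\frac{\psi(\sqrt{q_0}\,a,q)}{\sqrt{q_0}}-a,\qquad \delta=-Ew'(A_r),\qquad \Gamma=E\{w(A_r)S\}+r\delta,
\]
the equations become $q\tau=\mu_1(t)$ and
\begin{equation}\label{fixed}
\alpha\delta=t\mu_1(t),\qquad
r=\alpha\Gamma\frac{\omega_1(t)}{\mu_1(t)},\qquad
1=\alpha Ew(A_r)^2\frac{\mu_2(t)}{\mu_1(t)^2}+r^2\frac{\omega_2(t)}{\omega_1(t)^2}.
\end{equation}
The asymptotic error is $\cE^\star=e(r)$. \citet[Theorem 1]{loureiro} prove, under their regularity conditions, that the solution is unique and that the test error converges in probability to $\cE^\star$. The rest of Section \ref{main} is about $\cE^\star$ as defined by these equations, and applies to every solution.

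Let $\nu=ES$, so that $0<\nu^2\le2/\pi$. The number that decides the ranking is
\begin{equation}\label{deltastar}
\delta_\star=\frac{\mu_1}{\mu_2}\Big(\nu^2\omega_1+\frac{\mu_3}{\mu_2}-\frac{\omega_2}{\omega_1}\Big).
\end{equation}

\begin{proposition}\label{prop3}
Fix $(g,\mu,\omega)$ as in Assumption \ref{as3}. There is a function $\cE_0(\alpha)$ such that, as $\alpha\downarrow0$,
\[
\cE^\star=\cE_0(\alpha)+K\alpha^{3/2}J+O(\alpha^2),\qquad
J=\Var\{w(Z)+\delta_\star Z\},\qquad
K=\frac{\nu^2\omega_1\sqrt{\mu_2}}{2\sqrt{2\pi}\,\mu_1^2},
\]
uniformly over all convex nonincreasing losses and all $\tau>0$.
\end{proposition}

Thus the ideal method multiplies the spread of the leave-one-out margins by $1-\delta_\star$. Complete piling multiplies it by $0$, and DWD turns out to multiply it by $1/3$.

For $z\in[-\infty,\infty]$ let $v(z)=\Var\max(Z,z)$, extended by continuity, and define
\[
J_s(z)=s^2v(z)-2s\Phi(-z)\delta_\star+\delta_\star^2,\qquad
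\delta_c=\min_{z:\,\Phi(-z)>2/3}\frac{v(z)-4/9}{2\Phi(-z)-4/3}.
\]
The constant $\delta_c$ lies in $(2/3,5/6]$. Its numerical value is about $0.83$.

\begin{corollary}\label{coro1}
In the setting of Proposition \ref{prop3}, the following hold as $\alpha\downarrow0$.

{\rm(a)} Uniformly over $0<\tau\le\mu_1/2$, we have $J\to(1-\delta_\star)^2$ for SVM and $J\to(2/3-\delta_\star)^2$ for DWD. Hence, for all small $\alpha$, DWD is strictly better if $\delta_\star<5/6$ and SVM is strictly better if $\delta_\star>5/6$.

{\rm(b)} Each of the three methods satisfies $\inf_\tau\cE^\star=\cE_0(\alpha)+K\alpha^{3/2}\{J^*+o(1)\}$, where
\[
J^*_{\rm PLR}=\dist(\delta_\star,[0,1])^2,\qquad J^*_{\rm DWD}=\min_zJ_{2/3}(z),\qquad J^*_{\rm SVM}=\min_zJ_1(z).
\]
No convex nonincreasing loss has $J<J^*_{\rm PLR}$, and the ranking is
\[
\begin{array}{ll}
\delta_\star\le0:&J^*_{\rm PLR}=J^*_{\rm DWD}=J^*_{\rm SVM},\\
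0<\delta_\star<\delta_c:&J^*_{\rm PLR}\le J^*_{\rm DWD}<J^*_{\rm SVM},\text{ with equality only at }\delta_\star=2/3,\\
\delta_c<\delta_\star<1:&J^*_{\rm PLR}<J^*_{\rm SVM}<J^*_{\rm DWD},\\
\delta_\star\ge1:&J^*_{\rm PLR}=J^*_{\rm SVM}<J^*_{\rm DWD}.
\end{array}
\]
\end{corollary}

In the last case complete piling is optimal at this order. This parallels the regimes of linear regression in which minimum norm interpolation is the best spectral method \citep{stark}.

If the signal is spread evenly over the eigenvectors, then $\omega(d\lambda)=\lambda\mu(d\lambda)/\mu_1$. In that case $\delta_\star=\nu^2\le2/\pi<2/3$ for every covariance, and DWD wins with or without tuning. In particular $\delta_\star=\nu^2$ when $\bSigma={\bf I}_p$. Heavily penalized PLR then has $J$ close to $\nu^4$, which exceeds $(1-\nu^2)^2$ when $\nu^2>1/2$. So in the single Gaussian model, unlike the mixture, a classifier can be too soft to beat SVM.

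\subsection{Special examples}

\subsubsection{Spiked population model}

Let $\bSigma$ be the identity plus a positive semidefinite matrix of fixed rank. Then $\mu=\delta_1$, and $\omega$ is supported in $[1,\infty)$. Since $\omega_2\ge\omega_1^2$ and $\omega_1\ge1$,
\[
\delta_\star=1+\nu^2\omega_1-\omega_2/\omega_1\le1-(1-\nu^2)\omega_1\le\nu^2\le2/\pi<2/3.
\]
Therefore untuned DWD beats untuned SVM at small $\alpha$, whatever the link, the spike strengths, and the alignment of the spikes with the signal. With optimal tuning the order is PLR, DWD, SVM, as \cite{hy} found numerically. It is strict if $\delta_\star>0$. Otherwise the three errors agree up to $o(\alpha^{3/2})$.

\subsubsection{A random features model}

Consider the Gaussian equivalent of the two layer network studied by \cite{hy}, with input dimension $d$, width $p=\zeta d$, sign activation and sign labels. Put $b=2/\pi$. The eigenvalues are $\lambda=1+b(X-1)$, where $X$ has the Marchenko--Pastur law with mean $1$ and second and third central moments $\zeta$ and $\zeta^2$. If $\rho^2$ is the fraction of the latent score variance explained by the features, then
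\[
\omega(d\lambda)=\frac{b\zeta X}{\rho^2\lambda}\,\mu(d\lambda),\qquad \nu^2=b\rho^2.
\]
This gives $\mu_1=1$, $\mu_2=1+b^2\zeta$, $\mu_3=1+3b^2\zeta+b^3\zeta^2$, $\nu^2\omega_1=b^2\zeta$ and $\omega_2/\omega_1=1+b\zeta$. Hence
\[
\delta_\star=x+\Big(2-\frac\pi2\Big)x(1-x),\qquad x=\frac{4\zeta}{\pi^2+4\zeta}.
\]
This increases from $0$ to $1$ with the width. It is below $2/3$ at $\zeta=3$ and above $5/6$ at $\zeta=8$. So at small $\alpha$, DWD beats SVM when $p\le3d$. When $p\ge8d$, the untuned SVM beats DWD at every value of its tuning parameter. The plots of \cite{hy} have $n$ comparable to $d$ and do not reach this regime.

\section{Conclusion}\label{conclusion}

We have compared margin based classifiers by proving inequalities between their limiting errors. The findings are as follows.
\begin{itemize}
\item With isotropic Gaussian covariates, DWD strictly improves on the maximum margin classifier throughout the separable phase, for every monotone link.
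\item In the isotropic Gaussian mixture, every regular loss improves on it as well.
\item With general covariance and small $\alpha$, the ranking is decided by $\delta_\star$. Spiked covariances and evenly spread signals favor DWD, and wide random feature maps can favor SVM.
\item At small $\alpha$, optimally tuned PLR is the best convex margin based method up to $o(\alpha^{3/2})$, for every covariance.
\end{itemize}
The results on tuning and on general covariance are proved only for small $\alpha$. We have not determined the tuned ranking at general $\alpha$, nor the full set of covariances for which Proposition \ref{prop1} holds.

\section*{Appendix}
\setcounter{equation}{0}
\def\theequation{A\arabic{equation}}

\section*{Proof of Proposition \ref{prop1}}

Under Assumption \ref{as1}, $S$ has density $2\bar g\varphi$, where $\bar g(s)=\{g(s)+1-g(-s)\}/2$. The function $\bar g$ is nondecreasing and nonconstant, and $\bar g(s)+\bar g(-s)=1$. Since
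\[
1-2e(r)=E\big[\{2\bar g(Z)-1\}\{2\Phi(rZ/\sqrt{1-r^2})-1\}\big],
\]
$e$ is continuous and strictly decreasing. The same is true under Assumption \ref{as2}, where $e(r)=\Phi(-r\rho)$. It is therefore enough to compare the overlaps with $\btheta_\star$.

\subsection*{Reduction to one dimension}

This reduction is a standard use of Gordon's inequality, and the SVM limit is known \citep{montanari,deng}. We include the argument because losses of DWD type take the value $\infty$.

For $|r|<1$, let $c(r)$ solve $\alpha E(c-A_r)_+^2=1-r^2$. The set $I=\{r:c(r)>0\}$ is nonempty because $\alpha<\alpha_c$. Put $w_S(a)=(c(r)-a)_+$ and $w_q(a)=\psi(a,q)-a$, and define
\begin{align*}
\Lambda_r(f)&=E[f(A_r)\{S-rA_r-rf(A_r)\}],\\
\Psi(r)&=\inf\{EV(A_r+W):\ \alpha EW^2\le1-r^2\},\qquad |r|\le1.
\end{align*}
The infimum is over square integrable functions $W$ of $(S,Z)$.

\begin{lemma}\label{lem1}
Let Assumption \ref{as1} or \ref{as2} hold, with $\alpha<\alpha_c$.

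{\rm(i)} The function $c$ has a unique maximizer $r_S$ and is nondecreasing on $I\cap(-1,r_S]$. Its derivative has the sign of $\Lambda_r(w_S)$. In probability, $\hat\btheta_S^T\btheta_\star\to r_S$.

{\rm(ii)} Let $V$ be regular or of DWD type. The minimizers of $\Psi$ form a nonempty compact set ${\cal R}_V\subset(-1,1)$, which lies in $I$ if $V$ is of DWD type. We have $P(\|\hat\btheta_V\|=1)\to1$, and $\dist(\hat\btheta_V^T\btheta_\star,{\cal R}_V)\to0$ in probability. For each $r\in{\cal R}_V$ there is $q>0$ with
\[
\alpha Ew_q(A_r)^2=1-r^2,\qquad\Lambda_r(w_q)=0.
\]
\end{lemma}

\noindent\emph{Proof.} \emph{The function $c$.} Let $t>0$ and $x=r/\sqrt{1-r^2}$. Then $c(r)\ge t$ if and only if $\alpha E(t\sqrt{1+x^2}-xS-Z)_+^2\le1$. The left side is strictly convex in $x$, and tends to infinity with $|x|$ because $P(|S|<t)>0$. So the sets $\{c\ge t\}$ are compact intervals, and the top one is a point.

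If $\alpha Ef(A_r)^2=1-r^2$, then $\partial_rA_r=(S-rA_r)/(1-r^2)$ gives
\begin{equation}\label{deriv}
E\{f(A_r)\partial_rA_r\}-r/\alpha=\Lambda_r(f)/(1-r^2).
\end{equation}
Differentiating the equation for $c$ now gives the sign of $c'$.

\emph{The function $\Psi$.} The push $w_q(a)$ is positive and $1$-Lipschitz in $a$. It is continuous and strictly increasing in $q$, with limit $\infty$. As $q\downarrow0$ it tends to $0$ for a regular loss and to $a_-$ for a loss of DWD type. Also $EV(\psi(A_r,q))$ is finite and continuous in $q$, and increases to $EV(A_r)$ as $q\downarrow0$.

Call $r$ admissible if $|r|<1$ in the regular case, or if $r\in I$ in the DWD case. For admissible $r$ there is $q(r)$ with $\alpha Ew_{q(r)}(A_r)^2=1-r^2$. The inequality
\begin{equation}\label{prox}
V(u)+\frac{(u-a)^2}{2q}\ge V(\psi(a,q))+\frac{w_q(a)^2}{2q}
\end{equation}
then shows that $\Psi(r)=EV(\psi(A_r,q(r)))$.

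For other $r$ we have $\alpha Ew_q(A_r)^2>1-r^2$ for all $q$, and $\Psi(r)=EV(A_r)$. In the DWD case both sides of this equality are infinite. At $r=1$ this uses $V(u)\ge|V'(1)|(1/u-1)$ on $(0,1)$, where the density of $S$ is bounded below. In the regular case, take $r=\pm\sqrt{1-s^2}$ and $W=s/\sqrt\alpha$. The resulting value is $EV(\pm S)+sEV'(\pm S)/\sqrt\alpha+o(s)$, so $\pm1$ are not minimizers. Thus every minimizer is admissible.

The map $M\mapsto EV(M)$ is convex and, by Fatou's lemma, lower semicontinuous on $L^2$. Hence it is weakly lower semicontinuous. By weak compactness of balls, $\Psi$ is lower semicontinuous, and ${\cal R}_V$ is nonempty and compact.

Fix $r\in{\cal R}_V$ and $M=\psi(A_r,q(r))$. The function $r'\mapsto E(M-A_{r'})^2-(1-r'^2)/\alpha$ vanishes at $r$. It is nonnegative, since otherwise we could add a positive constant to $M$ and obtain $\Psi(r')<\Psi(r)$. Its derivative at $r$ is therefore zero, and (\ref{deriv}) gives $\Lambda_r(w_{q(r)})=0$.

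\emph{Convergence.} We use the following form of Gordon's inequality \citep[Theorem 3]{toh}. Let $u,u'$ range over compact sets, let $f$ be continuous, and let ${\bf Z},{\bf g},{\bf h}$ have independent standard normal entries. Then
\[
P\Big(\min_u\max_{u'}\{u^T{\bf Z}u'+f\}<x\Big)\le2P\Big(\min_u\max_{u'}\{\|u'\|{\bf g}^Tu+\|u\|{\bf h}^Tu'+f\}\le x\Big).
\]
The vector $r\btheta_\star+\btheta_\perp$ has margins $r{\bf S}+{\bf Z}\btheta_\perp$, where ${\bf Z}$ is an $n\times(p-1)$ standard Gaussian matrix independent of ${\bf S}=(S_i)$. Let $s=\sqrt{1-r^2}$ and ${\bf a}=r{\bf S}+s{\bf g}$. Let ${\cal C}\subset\mR^n$ be compact and convex, with support function $\sigma$. We apply the inequality twice, conditionally on ${\bf S}$.

First, some $\btheta_\perp$ with $\|\btheta_\perp\|\le s$ gives margins in ${\cal C}$ if and only if
\[
\min_{\|u\|=1}\max_{\|\btheta_\perp\|\le s}\{u^T(r{\bf S}+{\bf Z}\btheta_\perp)+\sigma(-u)\}\ge0.
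\]
The comparison quantity is at least $s\|{\bf h}\|-\dist({\bf a},{\cal C})$. Second,
\[
\min_{\|\btheta_\perp\|=s}\dist(r{\bf S}+{\bf Z}\btheta_\perp,{\cal C})=\min_{\|\btheta_\perp\|=s}\max_{\|u\|\le1}\{u^T(r{\bf S}+{\bf Z}\btheta_\perp)-\sigma(u)\},
\]
and here the comparison quantity is at least $\dist({\bf a},{\cal C})-s\|{\bf h}\|$. Note that $\|{\bf h}\|^2/n\to1/\alpha$.

For SVM take ${\cal C}=\{{\bf u}:\min_iu_i\ge t\}$ with $t>0$, and for $V$ take ${\cal C}=\{{\bf u}:n^{-1}\sum_iV(u_i)\le t\}$ with $t>\inf V$. Intersect either set with a ball of radius $K\sqrt n$. For large $K$, this ball contains all margin vectors and the test vectors below with probability tending to one.

For SVM, $\dist({\bf a},{\cal C})^2/n\to E(t-A_r)_+^2$. This is below $s^2/\alpha$ if $c(r)>t$, and above it if $c(r)<t$ or $|r|=1$. For $V$ there are two corresponding cases.
\begin{itemize}
\item If $r$ is admissible and $\Psi(r)<t$, use the test vector $(\psi(a_i,q))_i$ with $q$ slightly below $q(r)$. The law of large numbers gives $\limsup\dist({\bf a},{\cal C})^2/n<s^2/\alpha$.
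\item If $\Psi(r)>t$, choose $q$ with $EV(\psi(A_r,q))>t$ and $\alpha Ew_q(A_r)^2>s^2$. Summing (\ref{prox}) gives $\liminf\dist({\bf a},{\cal C})^2/n>s^2/\alpha$.
\end{itemize}
So, with probability tending to one, any level $t$ slightly worse than the optimum is reached in the unit ball. At an overlap $r$ whose value is worse than $t$, the margins of all unit vectors are at distance of order $\sqrt n$ from ${\cal C}$. This persists for nearby $r$, since the data matrix has norm $O(\sqrt n)$. A finite cover therefore excludes any compact set of nonoptimal overlaps.

In particular the data are separable. This forces both classifiers to have norm one, since adding a small multiple of a separating vector improves either objective. The lemma follows. \hfill$\Box$

\subsection*{Comparison with noiseless labels}

Let $\tilde g:\mR\to[0,1]$ be nondecreasing and nonconstant, with $\tilde g(u)+\tilde g(-u)=1$. Define
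\[
G(a)=E\tilde g(a+Z),\qquad\beta=G'/G,\qquad m(a)=a+\beta(a).
\]
Then $m(a)$ and $m'(a)$ are the mean and variance of the density proportional to $\tilde g(u)\varphi(u-a)$. For $\tilde g=1_{(0,\infty)}$ write $\beta_0=\varphi/\Phi$ and $m_0(a)=a+\beta_0(a)$.

The function $m_0$ is positive and increasing, with $m_0'=1-\beta_0m_0$ and $m_0(0)=\sqrt{2/\pi}<0.8$. It is convex \citep{sampford}. The only other numerical values needed are $m_0(-1.6)<0.425$, $m_0(-0.8)<0.568$ and $m_0(0.8)<1.168$. By convexity they give
\begin{equation}\label{chords}
m_0(x)\le0.8+0.46x,\qquad m_0(-0.8-x)\le0.57-0.18x\qquad(0\le x\le0.8).
\end{equation}

\begin{lemma}\label{lem2}
{\rm(a)} $G'>0$, and $G'/\varphi$ is nondecreasing on $[0,\infty)$. In particular $\beta'\ge-\beta m$ there.

{\rm(b)} $m\le m_0$ on $(-\infty,0.8]$.

{\rm(c)} $m'(a)\ge m_0'(a)>m_0(a)/\{3m_0(a)-2a\}$ for $a\le0$.

{\rm(d)} $m_0^2\beta_0\le(2/3)^{3/2}<0.576$ on $\mR$.
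\end{lemma}

\noindent\emph{Proof.} Almost everywhere, $\tilde g$ is a mixture of the functions $\frac12(1_{u>t}+1_{u>-t})$ with $t\in[0,\infty]$. For one such function, $G'(a)=\varphi(a)e^{-t^2/2}\cosh(at)$. This proves (a).

(b) Write $m_0=m_0(a)$. Subtracting the noiseless link, whose integral below is zero, gives
\[
\int(u-m_0)\tilde g(u)e^{au}\varphi(u)\,du=2\int_0^\infty\{1-\tilde g(u)\}\{m_0\sinh(au)-u\cosh(au)\}\varphi(u)\,du.
\]
The integrand is nonpositive when $am_0\le1$, which holds for $a\le0.8$.

(c) The density defining $m(a)$ is a mixture of truncated normal densities. They come in pairs, with weights proportional to $\Phi(a\pm t)$ and variances $m_0'(a\pm t)$. The variance of a mixture is at least the average variance. So it suffices to prove $h(a+t)+h(a-t)\ge0$, where $h(x)=\Phi(x)\{m_0'(x)-m_0'(a)\}$.

Direct differentiation gives $(\Phi m_0')'=\varphi m_0^2$. Integrating over $(-\infty,a]$ shows that $m_0'(a)\le m_0(a)^2$. Also $h'(x)=\varphi(x)\{m_0(x)^2-m_0'(a)\}$. For $a\le0$, each factor is nonnegative at $a+t$ and at least as large there as at $a-t$. Hence $h'(a+t)\ge h'(a-t)$, and $h(a)=0$ gives the first inequality.

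For $a\le0$, the function $e^{a|u|}$ is a scale mixture of centered Gaussian functions. So the density proportional to $e^{au}\varphi(u)$ on $(0,\infty)$ is a scale mixture of half-normal densities. Its second moment is therefore at least $\pi/2$ times its squared mean. Since $\pi>3$, we get $2m_0'>m_0^2$. Using $1-m_0'=\beta_0m_0$, this becomes $m_0'(m_0+2\beta_0)>m_0$, which is the second inequality.

(d) The function vanishes at $\pm\infty$, and its derivative is $m_0\beta_0(2m_0'-m_0^2)$. At a maximum it thus equals $m_0(1-m_0')=m_0(1-m_0^2/2)\le(2/3)^{3/2}$. \hfill$\Box$

\subsection*{The main inequality}

Let $V$ be of DWD type. We show that every $r\in{\cal R}_V$ exceeds $r_S$. Since ${\cal R}_V$ is compact, Lemma \ref{lem1} then gives (\ref{beats}).

Suppose instead that $r\in{\cal R}_V$ and $r\le r_S$. Given $A_r$, the law of $S$ is $N(rA_r,1-r^2)$ tilted by $\bar g$, so $E(S|A_r)>rA_r$. The equation $\Lambda_r(w_q)=0$ therefore forces $r>0$.

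Put $u=S/\sqrt{1-r^2}$ and $a=rA_r/\sqrt{1-r^2}$. These have joint density $2\tilde g(u)\varphi(u-a)\gamma(a)$, where $\tilde g(u)=\bar g(\sqrt{1-r^2}\,u)$ and $\gamma$ is a centered normal density. Thus $a$ has density $2G\gamma$ and $E(u|a)=m(a)$.

Rescale $c(r)$ and the two pushes by the same factor $r/\sqrt{1-r^2}$. Call the results $c>0$, $w_S(a)=(c-a)_+$ and $w(a)$, and write $\psi(a)=a+w(a)$. Lemma \ref{lem1} says that
\begin{equation}\label{three}
Ew^2=Ew_S^2,\qquad Ew(\beta-w)=0,\qquad Ew_S(\beta-w_S)\ge0.
\end{equation}
We will prove $E(w-w_S)\beta>0$, which contradicts (\ref{three}).

The functions $w$, $\psi$ and $\psi'$ are positive. Since $w_q=q|V'(\psi(\cdot,q))|$, the product $\psi^2w$ is nonincreasing. Equivalently,
\begin{equation}\label{shape}
\psi'\le\frac{\psi}{3\psi-2a},\qquad-\frac{w'}{w}\ge\frac2{a+3w}.
\end{equation}
Nothing else about $V$ is used below. Let $\chi=\beta/w$.

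\medskip\noindent\emph{Step 1: $c\le\eta$, where $\eta=\sqrt{2/\pi}$.}

Suppose $c>\eta$. For $x>0$, let $f(x)$ be the sum of the values of $w_S(m-c)G$ at $x$ and $-x$. We show that $f<0$. Since $\gamma$ is even, this contradicts the last relation in (\ref{three}).

For $x\ge c$ only $-x$ contributes, and $m(-x)\le m_0(-x)<c$. For $x<c$ let $U=x+Z$. We have $G(x)m(x)=EU\tilde g(U)$ and $G(-x)m(-x)=EU\tilde g(U)-x$, so
\[
f(x)=c\big[EU\{2\tilde g(U)-1\}+xE\{2\tilde g(U)-1\}\big]-x^2-c^2.
\]
The function $2\tilde g-1$ is odd and bounded by $1$, so both expectations are largest for noiseless labels. Hence
\[
f(x)/c\le F(x)-c-x^2/c,\qquad F(x)=2\varphi(x)+2x\{2\Phi(x)-1\}.
\]
Now $F(0)=\eta$ and $F'(x)\le3\eta x$. For $x\le\eta$, using $\pi>3$ again,
\[
F(x)\le\eta+\tfrac32\eta x^2\le\eta+x^2/\eta<c+x^2/c.
\]
For $x>\eta$ we have $F(x)=2x+2\Phi(-x)\{m_0(-x)-x\}<2x\le c+x^2/c$.

\medskip\noindent\emph{Step 2: if $a\le0$ and $\chi(a)\ge1$, then $\chi(0)\ge\chi(a)$.}

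At such a point $\psi\le m\le m_0$. The map $y\mapsto y/(3y-2a)$ is nondecreasing on $y>0$. So (\ref{shape}) and Lemma \ref{lem2}(c) give $\psi'<m'$, that is, $w'<\beta'$. As $w'<0$ and $\chi\ge1$,
\[
w\chi'=\beta'-\chi w'\ge\beta'-w'>0.
\]
Hence $\chi$ keeps increasing on $[a,0]$.

\medskip\noindent\emph{Step 3: for $\kappa\ge1/2$, the function $H=\beta-\kappa(w+w_S)$ has positive derivative at each of its zeros in $(-\infty,c)$.}

At a zero, $w+w_S\le2\beta$. If $a\le0$, this gives $\psi+c\le2m\le2m_0$. Then
\[
\psi'\le\frac{2m_0}{6m_0-2a}\le\frac{2m_0}{3m_0-2a}<2m',
\]
so $H'=m'-1+\kappa(2-\psi')\ge m'-\psi'/2>0$.

If $0<a<c$, then Lemma \ref{lem2}(a) and (\ref{shape}) give
\[
H'/\kappa\ge1+\frac{2w}{a+3w}-m(w+w_S).
\]
When $w\ge a/4$, the first two terms sum to at least $9/7$. On the other hand $m(w+w_S)\le2m_0\beta_0\le4/\pi<9/7$, because $m_0\beta_0=1-m_0'$ is nonincreasing. When $w<a/4$, we have $w+w_S<c$, so $m(w+w_S)<1.168\cdot0.8<1$.

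\medskip\noindent\emph{Step 4: if $a_*\in[0,c]$ and $\chi(a_*)\ge1$, then}
\begin{equation}\label{tail}
\chi(a_*)Q<2N,\qquad\text{where}\quad Q=\int_c^\infty w^2G\gamma,\quad N=\int_c^\infty wG'\gamma.
\end{equation}

We have $w(a_*)\le\beta_0(a_*)$, so Lemma \ref{lem2}(d) gives $\psi^2w\le0.576$ on $[a_*,\infty)$. There $w\le\bar w$, where $\bar w(a+\bar w)^2=0.576$. The function $\bar w$ is convex, since its inverse is convex and decreasing. Also $\bar w(0)<5/6$ and $\bar w(0.8)=0.4$. Therefore
\begin{equation}\label{Lbound}
a+3w(a)\le2.5-0.625a\qquad\text{on }[a_*,c].
\end{equation}
On this interval, Lemma \ref{lem2}, (\ref{chords}) and (\ref{shape}) give
\[
(\log\chi)'\ge-(0.8+0.46a)+0.8(1+a/4)=-0.26a.
\]
So $\chi(a_*)\le e^{0.13c^2}\chi(c)\le1.09\,\chi(c)$. It remains to bound $\chi(c)Q$. With $T(x)=\int_x^\infty w^2\gamma$, integration by parts gives
\begin{equation}\label{parts}
Q=G(c)T(c)+\int_c^\infty G'T.
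\end{equation}

Consider the second term. By (\ref{shape}), the derivative of $w^2(a+2w)/3$ is at most $-w^2$. Also $w(a+2w)=w\psi+w^2$ is nonincreasing, and $c+2w(c)\le5/3$ by (\ref{Lbound}). Since $\gamma$ decreases on $[0,\infty)$, it follows that $T(x)\le\frac59w(c)w(x)\gamma(x)$ for $x\ge c$. Thus
\begin{equation}\label{second}
\chi(c)\int_c^\infty G'T\le\tfrac59\beta(c)N\le\tfrac59(0.8-0.54c)N.
\end{equation}

For the first term put $\ell=2.5-0.625c$. For $y\ge0$ we have $c+y+3w(c+y)\le\ell+y$. By (\ref{shape}), $w(c+y)(1+y/\ell)^2$ is then nonincreasing. Together with Lemma \ref{lem2}(a), this gives
\begin{equation}\label{Nlower}
N\ge\frac{G'(c)}{w(c)}\int_0^\infty(w^2\gamma)(c+y)\,h(y)\,dy,\qquad h(y)=(1+y/\ell)^2e^{-cy-y^2/2}.
\end{equation}
Let $B=\{2+\ell(0.57+0.82c)\}/3$, so $B\ge1$. Since $2/\ell\ge0.8$, (\ref{chords}) shows that $\ell\beta_0(-c-2/\ell)\le3B$. Hence
\[
\int_0^\infty\frac{h(y)\,dy}{(1+y/\ell)^4}\ge\int_0^\infty e^{-(c+2/\ell)y-y^2/2}dy=\frac1{\beta_0(-c-2/\ell)}\ge\frac1B\int_0^\infty\frac{dy}{(1+y/\ell)^4}.
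\]
The function $h$ is log-concave with $h(0)=1$, so $h-1/B$ changes sign once, from positive to negative. The inequality between the outer terms therefore survives multiplication of both integrands by a positive nonincreasing function. Take that function to be $(w^2\gamma)(c+y)(1+y/\ell)^4$. Then (\ref{Nlower}) yields $\chi(c)G(c)T(c)\le BN$.

Combining this with (\ref{parts}) and (\ref{second}),
\[
\chi(c)Q/N\le B+\tfrac59(0.8-0.54c)\le1.587+0.265c-0.17c^2<1.7.
\]
Since $1.09\cdot1.7<2$, (\ref{tail}) follows.

\medskip\noindent\emph{Step 5: the contradiction.}

Let $\Delta=w-w_S=\psi-\max(a,c)$. It is strictly increasing on $(-\infty,c]$ and positive on $[c,\infty)$. Since $Ew^2=Ew_S^2$, it has exactly one zero $a_0$, and $a_0<c$. Take $\kappa=\frac12\max\{1,\chi(a_0)\}$ in Step 3. As $E\Delta(w+w_S)=0$,
\begin{equation}\label{split}
E\Delta\beta=E(\Delta H;\,a<c)+E\{w(\beta-\kappa w);\,a>c\}.
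\end{equation}

The second term is positive. To see this, let $a_*$ maximize $\chi$ on $[0,c]$. If $\chi(a_*)\ge1$, Step 2 shows that $\chi(a_*)\ge2\kappa$, and (\ref{tail}) applies. If $\chi(a_*)<1$, Step 2 shows that $\chi<1$ on all of $(-\infty,c]$. Then $\kappa=1/2$, and the middle relation in (\ref{three}) forces $E\{w(\beta-w);a>c\}>0$.

The first term is nonnegative. If $\chi(a_0)\ge1$, then $H(a_0)=0$, and by Step 3 the functions $H$ and $\Delta$ have the same sign on $(-\infty,c)$. If $\chi(a_0)<1$, then $\kappa=1/2$ and $H(a_0)<0$. In this case (\ref{three}) and the Cauchy--Schwarz inequality give
\[
Ew_SH=Ew_S(\beta-w_S)+\tfrac12Ew_S(w_S-w)\ge0.
\]
By Step 3, $H$ therefore changes sign exactly once on $(-\infty,c)$, at some $a_1\in(a_0,c)$. Put $\kappa'=\Delta(a_1)/w_S(a_1)>0$. The function $\Delta-\kappa'w_S$ is increasing on $(-\infty,c)$ and vanishes at $a_1$, so it has the sign of $H$ there. Thus $E(\Delta H;a<c)\ge\kappa'Ew_SH\ge0$.

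By (\ref{split}), $E\Delta\beta>0$. This contradiction proves the proposition for losses of DWD type.

\medskip\noindent\emph{Soft DWD.} Let $V(u)=1/u$, so that $V_C\uparrow V$. Take $r_C\in{\cal R}_{V_C}$ with optimal $W_C$. Along a subsequence, $r_C\to r$ and $W_C\to W$ weakly, with $\alpha EW^2\le1-r^2$. For every fixed $C'$,
\[
EV_{C'}(A_r+W)\le\liminf EV_C(A_{r_C}+W_C)\le\min\Psi,
\]
where $\Psi$ is formed with $V$. Letting $C'\to\infty$ gives $r\in{\cal R}_V$, so $r>r_S$. Hence $\min{\cal R}_{V_C}>r_S$ for all large $C$. \hfill$\Box$

\section*{Proof of Proposition \ref{prop2}}

Here $A_r\sim N(r\rho,1)$ and $E(S-rA_r|A_r)=\rho(1-r^2)$, so
\[
\Lambda_r(f)=\rho(1-r^2)Ef(A_r)-rEf(A_r)^2.
\]
The map $x\mapsto\|(x-Z)_+\|_2$ is convex and increasing, so its inverse is concave and increasing. Since $c(r)-r\rho$ is this inverse evaluated at $\sqrt{(1-r^2)/\alpha}$, the function $c$ is concave on all of $(-1,1)$.

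Suppose $r\in{\cal R}_V$ and $r\le r_S$, and write $w=w_q$. By Lemma \ref{lem1}, $\Lambda_r(w_S)\ge0=\Lambda_r(w)$ and $Ew^2=Ew_S^2$. Hence $Ew\le Ew_S$.

On the other hand, $\Delta=w-w_S$ is nondecreasing on $(-\infty,c]$ and positive on $[c,\infty)$. It changes sign at some $a_0<c$, because the two norms agree. The function $h=w+w_S$ is positive and nonincreasing, and $h\le h(a_0)-(c-a_0)$ on $[c,\infty)$. Since $E\Delta h=0$,
\[
h(a_0)E\Delta=E\Delta\{h(a_0)-h\}>0.
\]
This is a contradiction. So $\min{\cal R}_V>r_S$, and (\ref{beats}) follows. \hfill$\Box$

\section*{Proof of Proposition \ref{prop3}}

We use only $w\ge0$ and $-1\le w'\le0$, so all estimates are uniform in the loss and in $\tau$. Note that $ES^2=1$.

Since $0\le\delta\le1$, the first equation of (\ref{fixed}) gives $t=\alpha\delta/\mu_1+O(\alpha^2)$. The third gives $Ew^2=O(1/\alpha)$. Hence $\Gamma=O(\alpha^{-1/2})$, and the second gives $r=O(\sqrt\alpha)$. Let $\bar w=Ew(A_r)$. As $\Var w(A_r)\le1$, the third equation now gives
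\[
\bar w^{-2}=\alpha\mu_2/\mu_1^2+O(\alpha^2).
\]

The function $h(x)=Ew(x+\sqrt{1-r^2}Z)$ has a uniformly bounded second derivative. Therefore $\delta=-h'(0)+O(r)=-Ew'(Z)+O(r)$, and
\[
\Cov\{w(A_r),S\}=\Cov\{h(rS),S\}=-r\delta(1-\nu^2)+O(r^2).
\]
It follows that $\Gamma=\nu\bar w+\nu^2r\delta+O(\alpha)$. In particular $r>0$ and $r/\bar w=\alpha\nu\omega_1/\mu_1+O(\alpha^2)$. Also $Ew^2=\bar w^2+\Var w(Z)+O(r)$, because $\|A_r-Z\|_2=O(r)$. Thus
\[
\frac{Ew^2}{\Gamma^2}=\frac1{\nu^2}\Big\{1+\frac{\alpha\mu_2}{\mu_1^2}\Var w(Z)-\frac{2\alpha\delta\nu^2\omega_1}{\mu_1}+O(\alpha^{3/2})\Big\}.
\]
Expanding in $t$ gives
\[
\frac{\mu_2(t)}{\omega_1(t)^2}=\frac{\mu_2}{\omega_1^2}\Big\{1-\frac{2\alpha\delta}{\mu_1}\Big(\frac{\mu_3}{\mu_2}-\frac{\omega_2}{\omega_1}\Big)+O(\alpha^2)\Big\}.
\]

Divide the third equation of (\ref{fixed}) by $r^2$ and use the second. With $K_0=\mu_2/(\nu\omega_1)^2$ and $K_1=K_0\mu_2/\mu_1^2$, we obtain
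\begin{align*}
\frac1{r^2}&=\frac{\omega_2(t)}{\omega_1(t)^2}+\frac{\mu_2(t)}{\alpha\omega_1(t)^2}\frac{Ew^2}{\Gamma^2}\\
&=\frac{K_0}\alpha+\frac{\omega_2}{\omega_1^2}+K_1\{\Var w(Z)-2\delta\delta_\star\}+O(\sqrt\alpha).
\end{align*}
Since $\Cov\{w(Z),Z\}=Ew'(Z)$, the braces equal $J-\delta_\star^2+O(\sqrt\alpha)$. Define $r_0>0$ by $r_0^{-2}=K_0/\alpha+\omega_2/\omega_1^2-K_1\delta_\star^2$. Then $r=r_0-\frac12r_0^3K_1J+O(\alpha^2)$.

Finally, $e(r)=E\Phi(-rS/\sqrt{1-r^2})$ has derivative $-\nu/\sqrt{2\pi}+O(r^2)$. The result follows with $\cE_0(\alpha)=e(r_0)$. \hfill$\Box$

\section*{Proof of Corollary \ref{coro1}}

\emph{Limiting shapes.} Let $b=q/\sqrt{q_0}$. For the three losses $w\le b$, and the previous proof shows that $w(0)\to\infty$ uniformly in $\tau$.

For SVM, $w(a)=\min\{b,(b+z-a)_+\}$ with $z=b(1/q-1)$. For DWD, $w=b$ on $a\le z=b\{1/(2q)-1\}$, and $w'=-2w/(a+3w)$ on $a>z$. So, uniformly on bounded sets,
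\[
w'(a)=-s1_{a>z}+o(1),
\]
with $s=1$ for SVM and $s=2/3$ for DWD. Since $w$ is $1$-Lipschitz, $J=J_s(z)+o(1)$. If $\tau\le\mu_1/2$, then $q=\mu_1(t)/\tau\ge3/2$ for small $\alpha$, so $z\to-\infty$. This proves (a).

For any loss, projecting $w(Z)$ on $Z$ gives $J\ge\{Ew'(Z)+\delta_\star\}^2\ge\dist(\delta_\star,[0,1])^2$. This and the limiting shapes give the lower bounds in (b).

\emph{Attainment.} For SVM or DWD fix $z\in\mR$, and for PLR fix $q>0$. Then $q_0$, $q$ and $w$ are continuous functions of $b\ge b_0$, for some $b_0$, and $w(0)$ is of order $b$. Regard (\ref{fixed}) as three equations for $(t,r,b)$ on the box
\[
[0,C\alpha]\times[0,r_1]\times[b_0,C/\sqrt\alpha].
\]
Take $r_1$ small, $C$ large, and then $\alpha$ small. The difference between the two sides of the $j$th equation has opposite signs on the two faces orthogonal to the $j$th axis. By the Poincar\'e--Miranda theorem there is a solution, and it corresponds to $\tau=\mu_1(t)/q$.

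Thus every finite $z$ is attained, and $J_s$ is continuous on $[-\infty,\infty]$. For PLR, $q_0\to0$, so $w'(a)\to\partial_a\psi(0,q)-1$. This limit takes every value in $(-1,0)$ as $q$ varies. The three formulas for $J^*$ follow.

\emph{Ranking.} Put $x=s\Phi(-z)$ and $D(z)=v(z)/\Phi(-z)^2-1$, so that
\begin{equation}\label{Jsplit}
J_s(z)=(x-\delta_\star)^2+x^2D(z).
\end{equation}
We have $v(z)=\Phi(-z)\{m_0'(-z)+\Phi(z)m_0(-z)^2\}$ and $v'(z)=-2\Phi(z)\Phi(-z)m_0(-z)$. These give
\[
D'(z)=2m_0'(-z)\{\varphi(z)+z\Phi(z)\}/\Phi(-z)>0,\qquad D(-\infty)=0.
\]
So the last term of (\ref{Jsplit}) is positive exactly for finite $z$. This gives all the comparisons with PLR, and the case $\delta_\star\le0$.

Let $0<\delta_\star<2/3$. Since $v(z)/\Phi(-z)\to0$ as $z\to\infty$, the SVM minimizer has $x>0$. If $x\le2/3$, DWD reaches the same $x$ with a smaller $z$, hence with a smaller $D$. If $x>2/3$, DWD does strictly better with $z=-\infty$.

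Let $\delta_\star\ge2/3$. Then $J^*_{\rm DWD}=(\delta_\star-2/3)^2$, and
\[
J_1(z)-J^*_{\rm DWD}=v(z)-4/9-\delta_\star\{2\Phi(-z)-4/3\}.
\]
By (\ref{Jsplit}) this is positive when $\Phi(-z)\le2/3$. So its minimum over $z$ is positive for $\delta_\star<\delta_c$ and negative for $\delta_\star>\delta_c$.

It remains to locate $\delta_c$. With $x=\Phi(-z)$, the ratio that defines it equals
\[
\frac{x+2/3}2+\frac{x^2D(z)}{2x-4/3}.
\]
This exceeds $2/3$, diverges as $x\downarrow2/3$, and equals $5/6$ at $x=1$. Hence $2/3<\delta_c\le5/6$. \hfill$\Box$

\end{document}
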